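\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cube}{[0,1]^d}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NODE}{\mathrm{NODE}}
\DeclareMathOperator{\Flow}{Flow}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\supp}{supp}

\title{Autonomous Flows on the Cube:\\ Two Generically, Three Always}
\author{Claude}
\date{Autonomous unpublished manuscript}

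\begin{document}
\maketitle

\begin{abstract}
We prove that, in every dimension, each smooth diffeomorphism of the cube $\cube$ that is smoothly isotopic to the identity is a composition of three smooth autonomous flows. No support condition is imposed. Two flows suffice whenever the derivatives at the vertices are non-resonant, and the minimal number is exactly two for a generic diffeomorphism. Both factorizations hold on every simple polytope. Rouhvarzi and Kratsios had left open whether any bound exists on the cube, even one depending on $d$. It follows that three ReLU Neural ODEs with $P$ parameters approximate every such diffeomorphism with error $\mathcal{O}(P^{-s})$ for every $s>0$, and that two Neural ODEs approximate every homeomorphism that any number of them can. These include all face-preserving homeomorphisms of the cube if and only if $d\le 3$.
\end{abstract}

\noindent\textbf{Keywords:} Autonomous Flow; Neural ODEs; Universal Approximation; Diffeomorphism Groups; Manifolds with Corners.

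\noindent\textbf{MSC (2020):} 58D05, 37C10, 57S05, 41A30.

\tableofcontents

\section{Introduction}

Composing flows is a standard way to build invertible models, as in Neural ODEs~\cite{NODE,Teshima}. When the data are images or parametrized shapes, the maps to be learned are diffeomorphisms of a cube, and they are allowed to slide points along its boundary~\cite{CGRS}.

The building block is the map $\Flow(V):x\mapsto x_1$ obtained by solving
\begin{equation}\label{eq:ode}
\dot x_t=V(x_t),\qquad x_0=x,
\end{equation}
where the vector field $V$ does not depend on time. Few diffeomorphisms have this form~\cite{Kopell,Palis}, and one block is not a universal approximator~\cite{RK,LLZ}. The basic problem is therefore to count how many blocks are needed.

For diffeomorphisms compactly supported in $(0,1)^d$, group theory gives a bound. Thurston's simplicity theorem~\cite{Thurston} shows that flows generate the identity component. Burago, Ivanov and Polterovich~\cite{BIP} show that every conjugation-invariant norm on this group is bounded. Rouhvarzi and Kratsios~\cite{RK} deduce that a number $I_d$ of flows, independent of the target, always suffices.

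Less is known on the closed cube. Gl\"ockner, Grong and Schmeding~\cite{GGS} prove that flows generate the identity component of the diffeomorphism group of any simple polytope. From this, \cite{RK} obtains Neural ODE approximations with rate $\mathcal O(P^{-1/d})$, but the number of blocks depends on the target. The existence of a uniform bound is left open there, and homeomorphisms of the cube are not covered.

The compactly supported argument cannot be repeated. The derivatives at the vertices define a homomorphism onto $\R^{d2^d}$, so the group is not simple and it carries unbounded conjugation-invariant norms~\cite[Proposition 1.3]{BIP}. One may also expect the count to grow with $d$, since a factorization must be valid on all $3^d$ faces at once.

\begin{question}
Is the number of autonomous flows needed on the cube bounded, and how does it depend on the dimension?
\end{question}

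It is at most three in every dimension, and it is generically two.

Here is the idea of the proof. We compose the target $f$ with a fast logistic flow $B$, which is a translation in logit coordinates. Then $f=S\circ B^{-1}$, and every orbit of $S=f\circ B$ runs to a vertex. We deform $S$ into a flow through maps with the same property, keeping the conjugacy classes of $B$ and of $S\circ B^{-1}$ fixed. This is possible because, once $f$ is linearized, $S$ and $B$ are different commuting linear maps near each vertex. There, a commutator inserted into $S$ can be compensated by conjugating $B$. Each correction is carried along the orbits of $S$ to a vertex and absorbed in this way, first on edges, then on two-dimensional faces, and so on. No correction costs an additional flow.

Several ingredients are borrowed. Moving diffeomorphisms along a wandering orbit goes back to Anderson~\cite{Anderson} and Mather~\cite{Mather}, and our Lemma~\ref{lem:trade} is a version for two commuting maps of~\cite[Lemma 2.5]{BIP}. The coordinates on a general polytope are Guillemin's~\cite{Guillemin}. The analytic inputs are the Sternberg--Chen theorem~\cite{Sternberg,Chen} and the perfectness theorem of Rybicki and Tsuboi~\cite{Rybicki95,Tsuboi}. The finite-dimensional model for our result is that every element of a connected Lie group is a product of two exponentials~\cite{Wustner}.

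\subsection{Main Contributions}

\subsubsection{Diffeomorphisms}
Our main result (Theorem~\ref{thm:two}) writes every non-resonant diffeomorphism of a simple polytope as an exact composition of two smooth flows. An arbitrary diffeomorphism in the identity component needs at most one more flow, which can be taken along a fixed vector field for an arbitrarily short time (Theorem~\ref{thm:three}). The same proof identifies the commutator subgroup (Corollary~\ref{cor:comm}). On the cube, the factorizations give Neural ODE approximations with at most three blocks and any polynomial rate (Theorem~\ref{thm:rate}).

\subsubsection{Homeomorphisms}
Two Neural ODE blocks have the same uniform closure as arbitrarily many. For $d\le3$ this closure consists of all face-preserving homeomorphisms (Theorem~\ref{thm:closure}). For $d\ge4$ it does not (Theorem~\ref{thm:neg}), and the obstruction lies on the faces of dimension at most four.

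\section{Preliminaries}

\subsection{Background}

\paragraph{Simple polytopes.}
Throughout, $d\ge1$ and $Q\subset\R^d$ is a compact convex polytope with non-empty interior. We assume that $Q$ is \emph{simple}, meaning that each vertex lies in exactly $d$ facets. Cubes, simplices and their products are examples. An \emph{open face} is the relative interior of a face. Vertices and the interior of $Q$ count as open faces. We write $\cV$ for the vertex set, and $Q_p$ for the union of the open faces whose closure contains $p\in\cV$. The sets $Q_p$ form an open cover of $Q$.

A map on $Q$ is smooth if it has a $C^\infty$ extension to a neighbourhood of $Q$. We let $G=\Diff(Q)_0$ be the group of diffeomorphisms of $Q$ that are smoothly isotopic to the identity, with the $C^\infty$ topology. Its elements preserve every open face.

\paragraph{Resonance.}
Let $\varphi\in G$ and $p\in\cV$. The directions of the $d$ edges at $p$ are eigenvectors of $D\varphi(p)$, with positive eigenvalues $\mu_1^p,\dots,\mu_d^p$, the \emph{multipliers}. On the cube, $\mu_i^p=\partial_i\varphi_i(p)$. We call $\varphi$ \emph{non-resonant} if
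\begin{equation}\label{eq:nonres}
(\mu_1^p)^{a_1}\cdots(\mu_d^p)^{a_d}\neq1\qquad\text{for all }p\in\cV\text{ and }a\in\N^d\setminus\{0\}.
\end{equation}
Here $\N=\{0,1,2,\dots\}$. In particular, \eqref{eq:nonres} holds if every vertex is a hyperbolic sink or source.

\paragraph{Translations.}
We use the following structure, which is constructed in Appendix~\ref{app:transl}.

\begin{lemma}[Translations]\label{lem:transl}
There are a smooth action $(T_c)_{c\in\R^d}$ of $\R^d$ on $Q$, a linear function $H$, and a non-empty open cone $\cC\subset\R^d$ with the following properties.
\begin{itemize}
\item[(T1)] For each $p\in\cV$ there are a basis $\ell_1^p,\dots,\ell_d^p$ of linear forms on $\R^d$ and a diffeomorphism $z:Q_p\to[0,\infty)^d$ in which $T_c$ reads $z_i\mapsto e^{\ell_i^p(c)}z_i$.
\item[(T2)] $H(T_cx)>H(x)$ for all $c\in\cC$ and $x\in Q\setminus\cV$.
\end{itemize}
\end{lemma}

\begin{example}[Logistic flows]
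On the cube one can take
\[
(T_cx)_i=\frac{e^{c_i}x_i}{1-x_i+e^{c_i}x_i},\qquad H(x)=\sum_ix_i,\qquad \cC=(0,\infty)^d .
\]
The chart at $p$ is $z_i=(x_i/(1-x_i))^{1-2p_i}$, and $\ell_i^p(c)=(1-2p_i)c_i$.
\end{example}

\subsection{Notation}
\begin{itemize}
\item Products of maps are compositions, $[\alpha,\beta]=\alpha\beta\alpha^{-1}\beta^{-1}$, and $[n]=\{1,\dots,n\}$. The support of a homeomorphism is the closure of the set of points it moves.
\item $\cX(Q)$ is the space of smooth vector fields tangent to every face. Conjugates of flows are flows, since $h\Flow(V)h^{-1}=\Flow(h_*V)$.
\item $Q^k$ is the union of the faces of dimension at most $k$. Thus $Q^0=\cV$ and $Q^d=Q$.
\item For $W$ open in $Q$, the group $G(W)$ consists of the endpoints of smooth isotopies that start at the identity and are supported in a compact subset of $W$.
\item $X_c\in\cX(Q)$ is the generator of $t\mapsto T_{tc}$. For a function $c\in C^\infty(Q,\R^d)$ we put
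\[
T[c](x)=T_{c(x)}x,\qquad X[c](x)=X_{c(x)}(x).
\]
\end{itemize}

\subsubsection{Neural ODEs}
Let $Q=\cube$. A \emph{Neural ODE} on $Q$ is a map $\Flow(\Phi)|_Q$, where $\Phi:\R^d\to\R^d$ is a ReLU multilayer perceptron (MLP) tangent to the faces. Tangency means that $\Phi_j(x)=0$ for all $x\in Q$ with $x_j\in\{0,1\}$. We write $\NODE^I$ for the set of compositions of $I$ Neural ODEs.

These compositions lie in the group $\cH$ of homeomorphisms of $Q$ that map each face onto itself, and so does any homeomorphism that they approximate uniformly. We give $\cH$ the uniform topology, and $\overline G$ denotes the closure of $G$ in $\cH$. It is a subgroup.

\section{First Case: Diffeomorphisms}

\subsection{Negative Result}
The lower bound is Kopell's one-dimensional obstruction~\cite{Kopell}, applied to an edge. We recall the argument.

\begin{proposition}[One Flow]\label{prop:one}
For $Q=\cube$, the set $\{\Flow(V):V\in\cX(Q)\}$ is nowhere dense in $G$.
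\end{proposition}
\begin{proof}
Restriction to an edge is a continuous homomorphism $G\to\Diff([0,1])_0$ that sends flows to flows. It has the continuous section $g\mapsto g\times\id$, so it is open. Hence we may assume $d=1$.

The maps $g$ whose fixed points are all hyperbolic form an open dense set. For such a $g$, let $x$ be the midpoint between $0$ and the next fixed point. Put $a_\pm=\lim_{n\to\pm\infty}g^n(x)$ and
\[
V^\pm(g)=\log g'(a_\pm)\lim_{n\to\pm\infty}\frac{g^n(x)-a_\pm}{(g^n)'(x)} .
\]
Ratios of consecutive terms tend to $1$ geometrically, locally uniformly in $g$. So $V^\pm(g)$ exist, are non-zero, and are continuous in $g$.

If $g=\Flow(V)$, then $V(g^nx)=(g^n)'(x)V(x)$, $V(a_\pm)=0$ and $V'(a_\pm)=\log g'(a_\pm)$. Thus $V^+(g)=V(x)=V^-(g)$. On the other hand, let $u$ fix $x$ and be supported close to $x$. Replacing $g$ by $gu$ divides $V^+$ by $u'(x)$ and leaves $V^-$ unchanged. Hence the condition $V^+\ne V^-$ is open and dense.
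\end{proof}

\subsection{Positive Results}

\subsubsection{Exact Factorization}

\begin{theorem}[Two Flows]\label{thm:two}
Let $Q$ be a simple polytope of any dimension. For every non-resonant $\varphi\in\Diff(Q)_0$ there are $V_1,V_2\in\cX(Q)$ such that
\[
\varphi=\Flow(V_2)\circ\Flow(V_1).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lin}, $\varphi$ is conjugate in $G$ to a map $f$ that equals a translation $T_{w_p}$ near each vertex $p$, with $\ell_i^p(w_p)\ne0$ for all $i$. By Proposition~\ref{prop:main}, $f$ is a product of two conjugates of flows. Hence so is $\varphi$.
\end{proof}

\begin{theorem}[Three Flows]\label{thm:three}
Let $Q$ be a simple polytope of any dimension. There is $V_0\in\cX(Q)$ such that, for every $\varphi\in\Diff(Q)_0$ and all but countably many $t\in\R$,
\[
\varphi=\Flow(tV_0)\circ\Flow(V_2)\circ\Flow(V_1)\qquad\text{for some }V_1,V_2\in\cX(Q).
\]
The non-resonant maps form a dense $G_\delta$ subset of $\Diff(Q)_0$. For $Q=\cube$, the least number of smooth flows whose composition is $\varphi$ equals two for all $\varphi$ in a dense $G_\delta$ set.
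\end{theorem}
\begin{proof}
Choose $w\in\R^d$ outside the countably many hyperplanes $\sum_ia_i\ell_i^p=0$, where $p\in\cV$ and $a\in\N^d\setminus\{0\}$. Put $V_0=X_w$. By (T1), the map $T_{-tw}\varphi$ is resonant only if
\[
\sum_ia_i\log\mu_i^p(\varphi)=t\sum_ia_i\ell_i^p(w)
\]
for some such pair $(p,a)$. Each pair excludes one value of $t$. For all other $t$, Theorem~\ref{thm:two} applies to $T_{-tw}\varphi$.

Letting $t\to0$ shows that non-resonant maps are dense. Condition~\eqref{eq:nonres} is a countable intersection of open conditions. The last assertion now follows from Theorem~\ref{thm:two} and Proposition~\ref{prop:one}.
\end{proof}

On the cube, one can take $V_0(x)=(w_ix_i(1-x_i))_{i\in[d]}$ with $w_1,\dots,w_d$ rationally independent.

\begin{corollary}[Commutators]\label{cor:comm}
The logarithms of the multipliers define an isomorphism $G/[G,G]\cong\R^{d|\cV|}$. Every element of $[G,G]$ is a product of two commutators in $G$.
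\end{corollary}
\begin{proof}
The logarithms define a homomorphism. It is onto, because $\Flow(X[b])$ has multipliers $e^{\ell_i^p(b(p))}$. Let $\varphi$ be in its kernel and let $w$ be as above. Then $\varphi T_w$ is non-resonant. Apply Lemma~\ref{lem:lin}, and then Proposition~\ref{prop:main} with $b\equiv w$. This gives
\[
\varphi T_w=h_2Ah_2^{-1}\,h_1B^{-1}h_1^{-1},\qquad A=T_{Nv+w},\quad B=T_{Nv}.
\]
Hence $\varphi=[h_2,A]\cdot A[h_1,B^{-1}]A^{-1}$.
\end{proof}

For $d=1$ the isomorphism is due to Fukui~\cite{Fukui}.

\subsubsection{Quantitative Result}
We pass from flows to networks by clipping and Gr\"onwall's inequality, as in~\cite{RK}. The clipping is adapted to the faces.

\begin{theorem}[Approximation by Three Neural ODEs]\label{thm:rate}
Let $\varphi\in\Diff(\cube)_0$ and $s>0$. There is $C=C(\varphi,s)$ such that, for every large $P$, some $\Psi\in\NODE^3$ with at most $P$ parameters satisfies
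\[
\|\varphi-\Psi\|_{L^\infty(\cube)}\le CP^{-s}.
\]
The depth of the MLPs depends only on $d$ and $s$. If $\varphi$ is non-resonant, one can take $\Psi\in\NODE^2$.
\end{theorem}
\begin{proof}
Factor $\varphi$ by Theorem~\ref{thm:three} or Theorem~\ref{thm:two}. Let $L$ bound the Lipschitz constants of the resulting fields in the maximum norm, and let $V$ be one of them. Fix an integer $k>sd$. By~\cite[Theorem 1.1]{LSYZ}, each component $V_j\in C^k(\cube)$ is uniformly approximated with error $\varepsilon_n=\mathcal O(n^{-2k/d})$ by a ReLU MLP $\phi_j$ of width $\mathcal O(n\log n)$, whose depth depends only on $k$ and $d$.

Tangency gives $|V_j(x)|\le m_j(x):=L\min\{x_j,1-x_j\}$. Put
\[
\Phi_j=\max\{-m_j,\min\{m_j,\phi_j\}\}.
\]
Then $\Phi$ is a ReLU MLP with $\mathcal O(n^2\log^2n)$ parameters. It is tangent to the faces, and $|\Phi_j-V_j|\le\varepsilon_n$ on the cube.

Gr\"onwall's inequality shows that $\|\Flow(\Phi)-\Flow(V)\|_{L^\infty}\le e^L\varepsilon_n$ and that $\Flow(V)$ is $e^L$-Lipschitz. The error of the composition is therefore at most $3e^{3L}\varepsilon_n$. Since $k/d>s$, the claim follows.
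\end{proof}

\section{Second Case: Homeomorphisms}
In this section $Q=\cube$.

\subsection{Negative Results}

\begin{theorem}\label{thm:neg}
If $d\ge2$, the closure of $\NODE^1$ does not contain $G$. If $d\ge4$, then $\overline G\ne\cH$.
\end{theorem}
\begin{proof}
Let $d\ge2$ and take two small disjoint closed balls of equal radius in the interior of $Q$. Some element of $G$ maps each of them into the open concentric ball of half the radius inside the other. This property is open in the uniform topology. By~\cite[Theorem 2.7]{LLZ}, no time-one map of a continuous autonomous flow on $\R^d$ has it.

The second assertion follows from a standard argument in four-dimensional topology, which uses three facts.
\begin{enumerate}
\item Some open set $E\subset\R^4$ is homeomorphic but not diffeomorphic to $\R^4$~\cite{DF}.
\item An orientation-preserving topological embedding $\R^4\to\R^4$ agrees, on any given ball, with a compactly supported homeomorphism. This combines the Schoenflies theorem~\cite{Brown}, the stable homeomorphism theorem~\cite{Quinn} and isotopy extension~\cite{EK}.
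\item An increasing union of smoothly embedded closed $4$-balls, each in the interior of the next, is diffeomorphic to $\R^4$. This follows from the disc theorem~\cite{Palais}.
\end{enumerate}
Suppose that $d\ge4$ and $\overline G=\cH$. Let $g$ be a compactly supported homeomorphism of $(0,1)^4$. Approximating $g\times\id$ and restricting to a face shows that $g$ is a uniform limit of diffeomorphisms of $[0,1]^4$. By scaling, the same holds for any cube in $\R^4$.

Let $e:\R^4\to E$ be an orientation-preserving homeomorphism, and let $D_r$ be the closed ball of radius $r$. Extend $e|_{D_r}$ by the second fact, and approximate the extension on a large cube by a diffeomorphism $\psi$. For a close approximation, $\psi(D_r)$ is a smooth ball in $E$ whose interior contains $e(D_{r-1})$. As $r$ is arbitrary, the third fact contradicts the first.
\end{proof}

\subsection{Positive Results}

\begin{theorem}[Universality of Two Neural ODEs]\label{thm:closure}
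For every $d\ge1$ and $I\ge2$, the closure of $\NODE^I$ in $\cH$ is $\overline G$. If $d\le3$, then $\overline G=\cH$. If $d\ge4$, a map in $\cH$ belongs to $\overline G$ as soon as it agrees on $Q^4$ with an element of $\overline G$.
\end{theorem}
\begin{proof}
Non-resonant maps are dense in $G$, so Theorem~\ref{thm:rate} shows that $\overline G$ lies in the closure of $\NODE^2\subset\NODE^I$. Conversely, the tensor-product Bernstein polynomials of a tangent MLP $\Phi$ belong to $\cX(Q)$ and converge uniformly to $\Phi$. By Gr\"onwall's inequality $\Flow(\Phi)\in\overline G$. Hence $\NODE^I\subset\overline G$.

For the other assertions we use a classical theorem. If $k\ne4$, every compactly supported homeomorphism of $(0,1)^k$ is a uniform limit of compactly supported diffeomorphisms. See~\cite{Moise,Munkres} for $k\le3$ and~\cite{Muller} for $k\ge5$.

Let $k\in[d]$ with $k\ne4$, and let $g$ be a homeomorphism of $[0,1]^k$ fixing the boundary pointwise. For $s\in(0,1]$, let $g_s$ be the copy of $g$ rescaled by the factor $s$ about the centre and extended by the identity. Put $g_0=\id$. This is Alexander's isotopy. On $[0,1]^k\times[0,1]^{d-k}$ define
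\[
\hat g(x,x')=\big(g_{\rho(x')}(x),\,x'\big),\qquad \rho(x')=\prod_j(1-x'_j).
\]
Then $\hat g\in\cH$ equals $g$ on $[0,1]^k\times\{0\}$ and is the identity on every other $k$-face.

We claim that $\hat g\in\overline G$. The map $g\mapsto\hat g$ is continuous, and $g_s\to g$ as $s\to1$. So we may assume that $g$ is a compactly supported diffeomorphism. For $0<\varepsilon<1$, the maps
\[
(x,x')\mapsto\big(g_{\varepsilon+t(1-\varepsilon)\rho(x')}\circ g_\varepsilon^{-1}(x),\,x'\big),\qquad t\in[0,1],
\]
form a smooth isotopy starting at the identity. Its endpoint tends uniformly to $\hat g$ as $\varepsilon\to0$, which proves the claim.

By symmetry, this construction is available on every $k$-face. Hence, for $k\ne4$, any $h\in\cH$ fixing $Q^{k-1}$ pointwise can be composed with an element of $\overline G$ so as to fix $Q^k$ pointwise. For $d\le3$, apply this with $k=1,\dots,d$. For the last assertion, first reduce to a map that fixes $Q^4$ pointwise, and then apply it with $k=5,\dots,d$.
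\end{proof}

\section{Comparison of the Two Cases}

\paragraph{Number of flows.}
For uniform approximation on the cube with $d\ge2$, two blocks are necessary and sufficient. For exact smooth factorization, the generic number is two and the maximal number is two or three. We do not know whether some resonant diffeomorphism needs the third flow. Our proof gives no bound on the norms of $V_1$ and $V_2$, so the constant in Theorem~\ref{thm:rate} is not explicit.

\paragraph{Dimension.}
The number of flows in our factorizations is independent of $d$. For homeomorphisms, the cube behaves differently from the compactly supported setting. There, universality holds for every $d\ge5$~\cite{RK}. On the cube it fails for every $d\ge4$, whatever the number of blocks, because the four-dimensional faces are invariant.

\appendix

\section{Lemmas on Simple Polytopes}

\subsection{Translations}\label{app:transl}

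\begin{proof}[Proof of Lemma~\ref{lem:transl}]
Write $Q=\{\lambda_j\ge0,\ j\in[m]\}$, with one affine function $\lambda_j$ for each facet, and let $a_j=\nabla\lambda_j$. Following~\cite{Guillemin}, put
\[
\Gamma=\sum_j(\lambda_j\log\lambda_j-\lambda_j)\ \text{ on }Q,\qquad y=\sum_ja_j\log\lambda_j\ \text{ on the interior of }Q,
\]
where $0\log0=0$. Fix a vertex $p$ and number the facets through $p$ as $1,\dots,d$. Let $e_1,\dots,e_d$ be the basis dual to $a_1,\dots,a_d$, and put $\ell_i^p=\langle e_i,\cdot\rangle$. The functions
\[
z_i=\lambda_i\prod_{j>d}\lambda_j^{\ell_i^p(a_j)},\qquad i\in[d],
\]
are smooth on $Q_p$ and equal $e^{\ell_i^p(y)}$ on the interior.

\emph{(T1).} For $J\subset[d]$, let $F_J\subset Q_p$ be the open face on which $z_i>0$ exactly for $i\in J$. Its tangent space is spanned by the $e_i$ with $i\in J$. The restriction of $\Gamma$ to $F_J$ has positive definite Hessian, and its derivative along $e_i$ is $\log z_i$. Its initial slope along any segment entering $F_J$ from the relative boundary is $-\infty$.

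Therefore $\Gamma$ minus any linear function attains its minimum over $\overline{F_J}$ inside $F_J$, at a unique critical point. So $(\log z_i)_{i\in J}$ is a diffeomorphism $F_J\to\R^J$, and $z:Q_p\to[0,\infty)^d$ is a bijection. At a point of $F_J$, the form $dz_i$ is a positive multiple of $d\lambda_i$ for $i\notin J$. Hence $Dz$ is invertible, and $z$ is a diffeomorphism.

In particular $y$ is a diffeomorphism from the interior onto $\R^d$. Define $T_c=y^{-1}(y+c)$ there. In each chart this map has the stated linear form, so it extends to a smooth action on $Q$.

\emph{(T2).} Choose $v$ with $\ell_i^p(v)\ne0$ for all $p$ and $i$, and put $H=\langle v,\cdot\rangle$. On $F_J$ we have $X_v\log z_i=\ell_i^p(v)=dH(e_i)$ for $i\in J$. Thus $X_v$ is the gradient of $H$ for the Hessian metric of $\Gamma|_{F_J}$, and $X_vH>0$ on $Q\setminus\cV$.

Near $p$ we have $X_cH=\sum_i\ell_i^p(c)\,z_i\,\partial H/\partial z_i$, and $\partial H/\partial z_i$ has the sign of $\ell_i^p(v)$. So for $c$ close to $v$, the function $X_cH$ is positive on a fixed punctured neighbourhood of $\cV$. By compactness it is also positive outside this neighbourhood when $c$ is close enough to $v$. Let $\cC$ be the cone over a small open ball about $v$.
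\end{proof}

For $c\in C^\infty(Q,\R^d)$ put $\|c\|_*=\sup_{|a|\le1}\|X_ac\|_{L^\infty}$, where $X_ac$ is the derivative of $c$ along $X_a$. This seminorm is bounded by a multiple of the $C^1$ norm.

\begin{lemma}[Displacements]\label{lem:disp}\leavevmode
\begin{enumerate}
\item[(a)] Every $\varphi\in G$ equals $T[c]$ for a unique $c\in C^\infty(Q,\R^d)$, its \emph{displacement}. Smooth families in $G$ have smooth families of displacements. Moreover $T[c']\,T[c]=T[c'\circ T[c]+c]$.
\item[(b)] There is $\varepsilon_Q>0$ such that $T[c]\in G$ whenever $\|c\|_*\le\varepsilon_Q$.
\item[(c)] Let $(c_t)_{t\in[0,1]}$ be a smooth family of $\R^d$-valued functions on a neighbourhood $U$ of $\cV$. There is a smooth $\chi:Q\to[0,1]$, supported in $U$ and equal to $1$ near $\cV$, such that $T[\chi c_t]\in G$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $\varphi$ preserves $Q_p$ and each set $\{z_i=0\}$. So $z_i\circ\varphi$ is $z_i$ times a smooth function. This function is positive, since the same applies to $\varphi^{-1}$. Define $\ell_i^p(c)$ to be its logarithm. The action is free on the dense interior, so $c$ is unique and the definitions in different charts agree. The argument allows parameters, and the composition formula is immediate.

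(b) In a chart, $T[c]$ reads $z_i\mapsto z_ie^{\eta_i}$ with $\eta_i=\ell_i^p(c)$. Each field $D_j=z_j\partial/\partial z_j$ is one of the $X_a$. So for small $\varepsilon_Q$ the matrix $(D_j\eta_i)$ has operator norm at most $1/2$ in every chart.

On each open face, in logarithmic coordinates, $T[c]$ is the identity plus a contraction. It is therefore bijective. Its Jacobian determinant in the chart is $e^{\sum_i\eta_i}\det(\delta_{ij}+D_j\eta_i)\ne0$. Thus $T[c]$ is a diffeomorphism, and $s\mapsto T[sc]$ is an isotopy from the identity.

(c) Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Near each vertex put $\chi=\prod_j\chi_0(r^{-1}\log z_j)$, and extend by zero. As $r\to\infty$, we have $D_j\chi=\mathcal O(1/r)$, and $D_jc_t=\mathcal O(e^{-r})$ on $\supp\chi$. So $\|\chi c_t\|_*\to0$ uniformly in $t$, and (b) applies.
\end{proof}

\subsection{Linearization at the Vertices}
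The Sternberg--Chen theorem~\cite{Sternberg,Chen} states that two $C^\infty$ germs of diffeomorphisms at a hyperbolic fixed point in $\R^d$ are $C^\infty$ conjugate if they are formally conjugate. We need a conjugacy that preserves the faces.

\begin{lemma}[Linearization]\label{lem:lin}
A non-resonant $\varphi\in G$ is conjugate in $G$ to a map that equals $T_{w_p}$ near each vertex $p$, where $\ell_i^p(w_p)=\log\mu_i^p\ne0$.
\end{lemma}
\begin{proof}
In the chart at $p$, write $\varphi_i(z)=\mu_iz_ie^{\eta_i(z)}$ with $\eta_i(0)=0$. Let $\Lambda=\operatorname{diag}(\mu_i)$. The operator $\psi\mapsto\psi-\psi\circ\Lambda$ multiplies the monomial $z^a$ by $1-\mu^a$, which is non-zero for $a\ne0$. Solving degree by degree gives formal power series $\psi_i$ without constant term such that $\psi_i-\psi_i\circ\varphi=\eta_i$.

Put $q(s)=(s_1^2,\dots,s_d^2)$ and $F_i(s)=\sqrt{\mu_i}\,s_i\,e^{\eta_i(q(s))/2}$. Then $F$ is a smooth hyperbolic germ at $0\in\R^d$ with $qF=\varphi q$. The formal map $s_i\mapsto s_ie^{\psi_i(q(s))/2}$ linearizes $F$. So there is a smooth germ of diffeomorphism $\Theta$ with $\Theta F=\Lambda^{1/2}\Theta$. Replacing $\Theta$ by $D\Theta(0)^{-1}\Theta$, we may assume that $D\Theta(0)$ is the identity.

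Both $F$ and $\Lambda^{1/2}$ commute with the $2^d$ sign changes $\sigma$ of the coordinates. We may therefore replace $\Theta$ by the average of the maps $\sigma\Theta\sigma$. Now $\Theta_i$ is odd in $s_i$ and even in the other variables. A smooth function that is even in each variable is a smooth function of their squares~\cite{Whitney}. Hence $\Theta_i(s)=s_i\theta_i(q(s))$, with $\theta_i$ smooth and $\theta_i(0)=1$.

The germ $h_i(z)=z_i\theta_i(z)^2$ satisfies $hq=q\Theta$, and so $h\varphi=\Lambda h$. It has the form $T[c]$, with $\ell_i^p(c)=2\log\theta_i$. By Lemma~\ref{lem:disp}(c), a single element of $G$ has these germs at all the vertices.
\end{proof}

\subsection{Perfectness Away from the Vertices}
We use the following case of the theorem of Rybicki and Tsuboi~\cite{Rybicki95,Tsuboi} on leaf-preserving diffeomorphisms.
\begin{quote}
\emph{Let $J\subset\R$ be an open interval and $\Omega\subset\R^{d-1}$ an open box. The group of compactly supported $C^\infty$ diffeomorphisms of $J\times\Omega$ of the form $(t,\zeta)\mapsto(g(t,\zeta),\zeta)$ is generated by its commutators.}
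\end{quote}
The reduction to leaf-preserving maps below is in the spirit of~\cite{HT}. For manifolds with smooth boundary, perfectness is due to Rybicki~\cite{Rybicki98}.

\begin{lemma}[Perfectness]\label{lem:perf}
Let $W\subset Q\setminus\cV$ be a union of open sets $W_\iota$. Every element of $G(W)$ is a product of commutators $[\alpha,\beta]$, where for each factor $\alpha$ and $\beta$ lie in a common $G(W_\iota)$.
\end{lemma}
\begin{proof}
Choose a basis $v_1,\dots,v_d$ of $\R^d$ such that no $\ell_j^p(v_i)$ vanishes. On $\{z_j>0\}\subset Q_p$, the functions
\[
t=\frac{\log z_j}{\ell_j^p(v_i)},\qquad \zeta_n=z_ne^{-\ell_n^p(v_i)t}\quad(n\ne j)
\]
are coordinates with range $\R\times[0,\infty)^{d-1}$, in which $X_{v_i}=\partial/\partial t$. Call a set $J\times(\Omega\cap[0,\infty)^{d-1})$ in such coordinates a \emph{$v_i$-box}. Each point of $Q\setminus\cV$ has arbitrarily small $v_i$-boxes as neighbourhoods.

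Consider an isotopy supported in a compact set $K\subset W$. Choose finitely many smooth functions $\rho_a$ with sum $1$ on $K$. We require that, for all $a$ and $i$, the support of $\rho_a$ lies in a $v_i$-box contained in some $W_\iota$. By subdividing the isotopy, it suffices to treat maps $T[c]$, where $c=\sum_ic^iv_i$ is supported in $K$ and is as $C^1$-small as we like.

List the terms $\rho_ac^iv_i$ as $b_1,\dots,b_r$, and put $\psi_n=T[b_1+\dots+b_n]$. These maps belong to $G$ by Lemma~\ref{lem:disp}(b). Then $T[c]$ is the product of the maps
\[
\psi_n\psi_{n-1}^{-1}=T[b_n\circ\psi_{n-1}^{-1}].
\]
For small $c$, each of these is compactly supported in the corresponding box. There it reads $(t,\zeta)\mapsto(t+\sigma(t,\zeta),\zeta)$ with $\partial_t\sigma>-1$.

Extend $\sigma$ to a compactly supported smooth function on $J\times\Omega$. The inequality $\partial_t\sigma>-1$ persists for $\zeta$ near the orthant. After multiplying by a cutoff function of $\zeta$ that equals $1$ on the orthant, it holds everywhere. Apply the quoted theorem, and restrict all the resulting maps to $\zeta\in[0,\infty)^{d-1}$. The restrictions lie in $G(W_\iota)$, by linear interpolation in the coordinate $t$.
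\end{proof}

\section{Propositions and Lemmas for the Two-Flow Factorization}

\begin{proposition}[Product of Two Conjugacy Classes]\label{prop:main}
Let $f\in G$ equal $T_{w_p}$ near each vertex $p$, where $\ell_i^p(w_p)\ne0$ for all $i$. Let $b\in C^\infty(Q,\R^d)$ equal $w_p$ near each $p$, and let $v\in\cC$. For every large $N$ there are $h_1,h_2\in G$ such that
\[
f=\big(h_2\Flow(X[Nv+b])\,h_2^{-1}\big)\circ\big(h_1T_{-Nv}h_1^{-1}\big).
\]
\end{proposition}

The rest of this appendix proves the proposition.

\subsection{Admissible Maps}
Fix a smooth isotopy $(f_t)$ from $\id$ to $f$. Let $M>0$ bound $|b|$ and the displacements of all the $f_t$. Take $N$ so large that
\[
\cK=\{c\in\R^d:|c-Nv|\le3M\}\subset\cC,
\]
and put $B=T_{Nv}$ and $A_p=T_{Nv+w_p}$.

Let $G_\cV$ be the group of elements of $G$ that are the identity near $\cV$. Call $S\in G$ \emph{admissible} if it satisfies two conditions:
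\begin{itemize}
\item $S=A_p$ near each vertex $p$;
\item there is $R=\kappa B\kappa^{-1}$, with $\kappa\in G_\cV$, such that $SR^{-1}$ is conjugate in $G$ to $f$.
\end{itemize}
The map $fB$ is admissible. Conjugation by an element of $G_\cV$ preserves admissibility. Our goal is to show that $\Flow(X[Nv+b])$ is admissible.

Call a compact set $K\subset Q_p$ \emph{separated} (at $p$) if the twelve sets
\[
A_p^nB^i(K),\qquad n\in\{0,1,2,3\},\quad i\in\{-1,0,1\},
\]
are pairwise disjoint. Such a set contains no vertex. Its image under $A_p$ is separated, and so are its small compact neighbourhoods.

Every single point of $Q_p\setminus\{p\}$ is separated. To see this, let $|n|\le3$ and $(n,i)\ne(0,0)$. If $n+i=0$, then $A_p^nB^i=T_{nw_p}$. This fixes no point of $Q_p\setminus\{p\}$, since no $\ell_j^p(w_p)$ vanishes. If $n+i\ne0$, then $A_p^nB^i=T_c^{\,n+i}$ with $c=Nv+\frac n{n+i}w_p\in\cK$. This fixes only vertices, by (T2).

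\subsection{Absorbing One Commutator}

\begin{lemma}\label{lem:trade}
Let $S$ be admissible and $p\in\cV$. There is an open neighbourhood $U\subset Q_p$ of $p$ with the following property. If $\alpha,\beta\in G$ are supported in a common separated set $K\subset U$, then $[\alpha,\beta]S$ is admissible.
\end{lemma}
\begin{proof}
Let $R$ be as in the definition of admissibility. It equals $B$ near $p$. Choose $U$ so small that $S=A_p$ and $R=B$ on all twelve sets $A_p^nB^i(U)$.

Consider arrays with rows $i=-1,0,1$ from top to bottom and columns $n=0,1,2,3$, whose entries $a_{i,n}\in G$ are supported in $K$. Such an array stands for the element
\[
\prod_{i,n}(A_p^nB^i)\,a_{i,n}\,(A_p^nB^i)^{-1}\in G_\cV .
\]
The factors have disjoint supports, so arrays multiply entry by entry. Conjugation by $S$ shifts an array with trivial last column one step to the right. Since $A_p$ and $B$ commute, conjugation by $R$ shifts an array with trivial last row one step down.

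The commutator $\gamma=[\alpha,\beta]$ is the array whose only non-trivial entry is $a_{0,0}=\gamma$. Define
\[
g=\begin{pmatrix}\beta&1&\beta^{-1}&1\\ \beta^{-1}&\alpha^{-1}&\beta&\alpha\\ 1&\alpha&1&\alpha^{-1}\end{pmatrix},\qquad
\xi=\begin{pmatrix}\beta&1&\beta^{-1}&1\\ 1&\alpha^{-1}&1&\alpha\\ 1&1&1&1\end{pmatrix},
\]
\[
h=\begin{pmatrix}\beta&\beta&1&1\\ \alpha\beta^{-1}\alpha^{-1}&\beta^{-1}\alpha^{-1}&\alpha^{-1}&1\\ 1&\alpha&\alpha&1\end{pmatrix}.
\]
Entry by entry, $g_{i,n}=\xi_{i,n}\,\xi_{i-1,n}^{-1}=h_{i,n}\,\gamma_{i,n}\,h_{i,n-1}^{-1}$, where entries outside the array are $1$. This says that
\[
g=\xi\cdot R\xi^{-1}R^{-1}=h\gamma\cdot Sh^{-1}S^{-1}.
\]
Hence $gR=\xi R\xi^{-1}$ and $gS=h(\gamma S)h^{-1}$. Put $R'=h^{-1}(gR)h$, which is a conjugate of $B$ by an element of $G_\cV$. Then
\[
(\gamma S)R'^{-1}=h^{-1}(gS)(gR)^{-1}h=(h^{-1}g)\,SR^{-1}\,(h^{-1}g)^{-1}
\]
is conjugate to $f$. Finally, $\gamma S=S$ near $\cV$.
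\end{proof}

\subsection{Absorbing a Diffeomorphism with Wandering Support}
We want to carry a correction into the neighbourhood $U$ of Lemma~\ref{lem:trade} by iterating $S$. Most vertices are saddles, so an open set does not stay near them. However, a compact piece of a face does converge to a vertex, and a thin enough neighbourhood of that piece follows it for any prescribed finite time. This leads to an induction on the dimension of the faces.

\begin{lemma}\label{lem:absorb}
Let $S$ be admissible, and suppose that every forward orbit of $S$ converges to a vertex. Let $W\subset Q$ be open, with $S^n(\overline W)\cap\overline W=\emptyset$ for all $n\ge1$. Then $uS$ and $Su$ are admissible for every $u\in G(W)$.
\end{lemma}
\begin{proof}
The set $W$ contains no vertex, so $G(W)\subset G_\cV$. As $Su=u^{-1}(uS)u$, it is enough to treat $uS$. Orbits that start in $\overline W$ never return to it, so
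\begin{equation}\label{eq:same}
(uS)^n=S^n\quad\text{on }\overline W,\qquad\text{for all }u\in G(W)\text{ and }n\ge0.
\end{equation}
Put $G_k=G(W\setminus Q^k)$. These are normal subgroups of $G(W)$, with $G_0=G(W)$ and $G_d=\{\id\}$.

\medskip
\noindent\emph{Claim. Let $k\in[d]$ and $\gamma\in G_{k-1}$. If $u\in G(W)$ and $uS$ is admissible, then there is $u'\in G(W)$ such that $u'S$ is admissible and $u'\equiv\gamma u$ modulo $G_k$.}

\medskip
The claim implies the lemma. Given $u^*\in G(W)$, start with $u_0=\id$ and apply the claim successively to $u=u_{k-1}$ and $\gamma=u^*u_{k-1}^{-1}$. This gives $u_k\equiv u^*$ modulo $G_k$ with $u_kS$ admissible. At the end, $u_d=u^*$. We prove the claim in three steps.

\medskip
\noindent\emph{Step 1: a cover that depends only on $S$, $W$ and $k$.}
Let $x\in W$ lie in an open $k$-face $F$, and let $p=\lim_nS^nx$. Then $p\in\overline F$, so $F\subset Q_p$. Choose a box $U_0=\{z_i<\varepsilon\text{ for all }i\}$ on which $S=A_p$. Choose $n_0$ such that $S^nx\in U_0$ for all $n\ge n_0$.

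The $A_p$-orbit of $S^{n_0}x\in F$ tends to $p$. So the diagonal map $A_p$ contracts every coordinate that is non-zero on $F$. In particular it maps $U_0\cap F$ into itself.

Choose an open neighbourhood $W_x$ of $x$ so small that $\overline{W_x}\subset W\setminus Q^{k-1}$, the compact set $K_x=\overline{W_x}\cap Q^k$ lies in $F$, and $S^{n_0}(\overline{W_x})$ is a separated subset of $U_0$. Then
\begin{equation}\label{eq:shrink}
S^n(K_x)=A_p^{\,n-n_0}S^{n_0}(K_x)\quad\text{is separated for $n\ge n_0$ and shrinks to $p$ as $n\to\infty$.}
\end{equation}

The sets $W_x$, together with $W\setminus Q^k$, cover $W\setminus Q^{k-1}$. If the claim holds for two elements $\gamma$ and all $u$, then it holds for their product. It is trivial for $\gamma\in G_k$. By Lemma~\ref{lem:perf}, we may therefore assume that $\gamma=[\alpha,\beta]$ with $\alpha,\beta\in G(W_x)$.

\medskip
\noindent\emph{Step 2: cutting off.}
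Put $S'=uS$, and let $U$ be given by Lemma~\ref{lem:trade} for $S'$ and $p$. By~\eqref{eq:shrink}, we can fix $n$ such that $S^n(K_x)$ is a separated subset of $U$. The compact sets
\[
K^\delta=\{y\in\overline{W_x}:\operatorname{dist}(y,Q^k)\le\delta\}
\]
decrease to $K_x$ as $\delta\to0$. Fix $\delta>0$ so small that $S^n(K^\delta)$ is still a separated subset of $U$.

Let $\chi$ be a smooth function that equals $1$ near $Q^k$ and is supported within distance $\delta$ of $Q^k$. Let $(\alpha_t)$ be an isotopy from $\id$ to $\alpha$ with compact support in $W_x$. Multiplying its time-dependent generator by $\chi$ gives an isotopy $(\tilde\alpha_t)$ in $G(W_x)$ that is supported in $K^\delta$.

The set $Q^k$ is compact and invariant, so $\tilde\alpha_t=\alpha_t$ on a neighbourhood of $Q^k$ that is independent of $t$. Hence $\tilde\alpha=\tilde\alpha_1$ is congruent to $\alpha$ modulo $G_k$. Define $\tilde\beta$ in the same way. Then $\tilde\gamma=[\tilde\alpha,\tilde\beta]$ is congruent to $\gamma$ modulo $G_k$.

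\medskip
\noindent\emph{Step 3: moving to the vertex.}
Put $\gamma_j=S'^j\tilde\gamma S'^{-j}\in G_\cV$. By~\eqref{eq:same}, $\gamma_n$ is the commutator of two maps supported in $S^n(K^\delta)$. So $\gamma_nS'$ is admissible, by Lemma~\ref{lem:trade}. Moreover
\[
\gamma_j^{-1}(\gamma_jS')\gamma_j=S'\gamma_j=\gamma_{j+1}S',
\]
so the maps $\gamma_jS'$ are all conjugate under $G_\cV$. Hence $\gamma_0S'=\tilde\gamma uS$ is admissible. The map $u'=\tilde\gamma u$ satisfies the claim.
\end{proof}

\subsection{Deformation to a Flow}

\begin{lemma}\label{lem:path}
There is a smooth path $S_t=T[c_t]$ in $G$ from $S_0=fB$ to $S_1=\Flow(X[Nv+b])$ such that every $c_t$ takes values in $\cK$, and $c_t$ is independent of $t$ on a neighbourhood of $\cV$.
\end{lemma}
\begin{proof}
First go from $fB$ to $B$ along $f_{1-t}B$. Then follow $\Flow(X[Nv+tb])$ for $t\in[0,1]$. By (T1), the displacement of this flow at $x$ is $Nv+t\int_0^1b(x_s)\,ds$, where $x_s$ is the trajectory of $x$. After reparametrization we obtain a smooth path $\tilde S_t=T[\tilde c_t]$ with the required endpoints and with $|\tilde c_t-Nv|\le M$.

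We now make the path constant near the vertices. We have $\tilde S_0\tilde S_t^{-1}=T[a_t]$, where
\[
a_t=(\tilde c_0-\tilde c_t)\circ\tilde S_t^{-1},\qquad |a_t|\le2M .
\]
Both endpoints of the path equal $A_p$ near each vertex $p$. So $a_1$ vanishes on a neighbourhood $U$ of $\cV$. Take $\chi$ from Lemma~\ref{lem:disp}(c) for the family $(a_t)$ and the set $U$, and put $S_t=T[\chi a_t]\,\tilde S_t$.

The endpoints are unchanged, because $\chi a_0=\chi a_1=0$. The displacement of $S_t$ is within $3M$ of $Nv$. Finally, $S_t=\tilde S_0$ wherever $\chi\circ\tilde S_t=1$. By compactness of $[0,1]$, this holds on a neighbourhood of $\cV$ that is independent of $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\mathcal S$ be the set of elements of $G$ whose displacement takes values in $\cK$. For $S\in\mathcal S$, (T2) gives $H(Sx)>H(x)$ whenever $x\notin\cV$. So all limit points of a forward orbit are vertices. The vertices are finitely many fixed points, and hence every forward orbit converges to one of them.

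Let $S_t=T[c_t]$ be the path of Lemma~\ref{lem:path}. Let $K\subset Q\setminus\cV$ be a compact set outside which $c_t$ does not depend on $t$. By (T2) and the compactness of $\cK$, we can cover $K$ by open sets $W_1,\dots,W_r$ such that
\[
H(T_cx)>H(x')\qquad\text{for all }c\in\cK\text{ and }x,x'\in\overline{W_j}.
\]
Then $S^n(\overline{W_j})\cap\overline{W_j}=\emptyset$ for all $S\in\mathcal S$, $j\in[r]$ and $n\ge1$. Thus Lemma~\ref{lem:absorb} applies to every admissible $S\in\mathcal S$ and every $W_j$.

Choose smooth functions $\rho_j\ge0$, compactly supported in $W_j$, whose sum is at most $1$ and equals $1$ on $K$. For $t,t'\in[0,1]$ and $s\in[0,1]^r$, put
\[
\Delta_s=\Big(\sum_js_j\rho_j\Big)(c_{t'}-c_t),\qquad
S^{(s)}=T[c_t+\Delta_s]=T[\Delta_s\circ S_t^{-1}]\circ S_t .
\]
By Lemma~\ref{lem:disp}(b), there is $\tau>0$ such that $S^{(s)}\in G$ for all $s$ whenever $|t'-t|\le\tau$. Since $\cK$ is convex, we then have $S^{(s)}\in\mathcal S$.

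Raise the coordinates of $s$ from $0$ to $1$, one at a time. This leads from $S_t$ to $S_{t'}$. While $s_j$ varies, the map does not change outside $\supp\rho_j$. So the $j$-th step replaces a map $S\in\mathcal S$ by $Su$ with $u\in G(W_j)$. By Lemma~\ref{lem:absorb}, each step preserves admissibility.

Hence $S_{t'}$ is admissible whenever $S_t$ is admissible and $|t'-t|\le\tau$. Since $S_0=fB$ is admissible, so is $S_1=\Flow(X[Nv+b])$. This means that $f$ is conjugate in $G$ to $\Flow(X[Nv+b])\circ\kappa T_{-Nv}\kappa^{-1}$ for some $\kappa\in G$, as required.
\end{proof}

\end{document}
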